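# Instance-Independent Quantum Relaxations: The Optimal Trade-off Between Compression and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantum Random Access Optimization stores several binary variables in a smaller block of qubits. Its constant approximation ratios require that no edge lies inside a block. Teramoto et al. removed this requirement by also encoding a parity, but their bound does not exceed $\frac12$ on all graphs. We ask how good a quantum relaxation can be when its encoding and rounding are fixed before the instance is seen. Consider such relaxations that achieve the ratio $\frac12(1+\eta^k)$ on Max-$k$-XOR for every $k$. We prove that for each compression ratio $1<r\le2$, the supremum of $\eta$ is exactly $2^{1/r}-1$. For $r=2,\frac32,\frac43,\dots$, the supremum is attained by explicit codes that represent every objective exactly, which no compressing classical encoding can do. We also determine the best ratio for Max-2-XOR when each block stores $n+1$ bits in $n$ qubits. This gives MaxCut ratios of $0.586$ at compression $2$ and $0.691$ at compression $1.5$ on graphs of any density.

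## 1 Introduction

### 1.1 Backgrounds

The number of available qubits limits the size of the optimization problems that a quantum device can handle. Quantum Random Access Optimization (QRAO), due to Fuller et al. [8], eases this limit with quantum random access codes (QRACs) [2]. The variables are split into blocks of $m$, and each block is stored in $n<m$ qubits. The objective becomes a Hamiltonian, and a high-energy state is rounded to a bit string by a measurement.

If the energy is at least the classical optimum, the MaxCut ratio is $5/9$ with the $(3,1)$-QRAC and $5/8$ with the $(2,1)$-QRAC [8]. Teramoto, Raymond, Wakakuwa and Imai [18] obtained $13/18$ with a $(3,2)$-QRAC. We make the same assumption on the energy. See [9] for the difficulty of meeting it.

These guarantees need the endpoints of every edge to lie in different blocks, so the encoding has to be adapted to the graph. The second construction of [18] avoids this by storing two bits together with their parity in one qubit. Its ratio bound depends on the instance and can fall below $\frac12$.

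That construction has a further property. Every function of the two bits has an observable, so one fixed encoding represents objectives of any density and any degree. This leads to our question: *what is the best guarantee that a single encoding and a single rounding measurement can give for all instances at once?*

Recent work on QRACs mostly concerns individual bits. Suzuki [14, 16] constructed $(m,m-1)$-QRACs from anticommuting operators, and Tan and Jafar [17] proved their success probability optimal. Hadfield [10] bounded the expectation values available to a fixed family of observables. Ben-Aroya, Regev and de Wolf [3] studied codes for parities, with a measurement chosen for the requested parity. A rounding algorithm needs one measurement that serves all parities together.

### 1.2 Our Results

Call a relaxation with fixed encoding and rounding an *$\eta$-relaxation* if it has ratio $\frac12(1+\eta^k)$ on Max-$k$-XOR for every $k$. The three QRACs above give a ratio of this form, with $\eta=1/r$ at compression ratio $r$, provided that no constraint has two variables in one block. Without that proviso, we prove that the optimal trade-off is

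$$\eta=2^{1/r}-1\qquad(1<r\le 2).$$

Theorem 10 gives the upper bound, for arbitrary encodings and measurements with no block structure. Theorem 11 shows that every smaller $\eta$ is achieved with blocks of constant size.

For $r=m/(m-1)$, we attain the bound exactly (Theorems 5 and 8). The construction stores $m$ bits in $m-1$ qubits so that the decoding errors on the $m$ bits are exactly independent. The resulting relaxation is *faithful*, meaning that the energy of each encoded assignment equals its objective value, as in [8, 18]. A faithful relaxation for all $k$ has $r\le2$, and it has $r\le1$ if its encoding is classical. The same code determines the positive semidefinite rank of tensor powers of certain $2\times2$ matrices, which sharpens and extends an example of Lee, Wei and de Wolf [12].

If only quadratic objectives matter, one can do better. With blocks of $n+1$ bits in $n$ qubits, the optimal ratio for Max-2-XOR is

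$$1-\frac{\sqrt{n^2+1}-1}{n^2}$$

(Theorem 12). For the two block shapes of [18], this equals $2-\sqrt2$ and $(5-\sqrt5)/4$. Both ratios hold for MaxCut on every graph and with every assignment of vertices to blocks.

## 2 Preliminaries

### 2.1 Notation

We write $X,Y,Z$ for the Pauli matrices and $|x|$ for the Hamming weight of $x$. For a set $S$ of coordinates, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. An instance of Max-$k$-XOR on $N$ variables is a function

$$f(x)=\sum_j w_j\,\frac{1+b_j\chi_{S_j}(x)}2,\qquad w_j\ge0,\quad b_j\in\{\pm1\},\quad |S_j|=k.$$

Put $W=\sum_jw_j$ and $\mathrm{OPT}=\max_xf(x)$, so that $\mathrm{OPT}\le W$. MaxCut is the case $k=2$ with all $b_j=-1$.

### 2.2 Codes with Simultaneous Decoding

We describe a code by the errors that occur when all of its bits are decoded at once.

**Definition 1.** Let $\mu$ be a probability distribution on $\{0,1\}^m$. An *$(m,n,\mu)$-code* consists of $n$-qubit states $\rho_x$ and a POVM $\{M_y\}$, both indexed by $\{0,1\}^m$, such that $\mathrm{Tr}[M_y\rho_x]=\mu(x\oplus y)$.

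Put $\hat\mu(S)=\sum_e\mu(e)\chi_S(e)$ and $B_S=\sum_y\chi_S(y)M_y$. Then

$$\mathrm{Tr}[B_S\rho_x]=\hat\mu(S)\,\chi_S(x).\tag{1}$$

Thus decoding shrinks the parity on $S$ by the factor $\hat\mu(S)$.

We use two known facts. The first is Nayak's dimension bound [13].

**Lemma 2.** For any $n$-qubit states $\rho_x$ and any POVM $\{M_x\}$, we have $\sum_x\mathrm{Tr}[M_x\rho_x]\le2^n$.

*Proof.* Each term is at most $\mathrm{Tr}[M_x]$, and $\sum_xM_x=I$. $\square$

The second is a standard way to build positive semidefinite factorizations (compare [12, Lemma 2]).

**Lemma 3.** Let $\mu$ be a probability distribution. Suppose that $2^m\times2^m$ complex matrices $A_1,\dots,A_t$ satisfy $\sum_l|A_l(y,x)|^2=\mu(x\oplus y)$ and $\sum_l\operatorname{rank}A_l\le2^n$. Then an $(m,n,\mu)$-code exists.

*Proof.* The vector $\psi_x=\bigoplus_lA_l|x\rangle$ has unit length and lies in $\mathcal H=\bigoplus_l\operatorname{range}A_l$. Let $M_y$ be the compression of $\bigoplus_l|y\rangle\langle y|$ to $\mathcal H$. These operators form a POVM on $\mathcal H$, and $\langle\psi_x|M_y|\psi_x\rangle=\mu(x\oplus y)$. Embed $\mathcal H$ in $n$ qubits and add the projector onto $\mathcal H^\perp$ to one outcome. $\square$

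### 2.3 Instance-Independent Quantum Relaxations

**Definition 4.** An *instance-independent relaxation* of $N$ variables on $q$ qubits consists of states $\rho_x$ and a POVM $\{M_y\}$, both indexed by $\{0,1\}^N$, and a Hamiltonian $H_f$ for each instance $f$, such that

$$\mathrm{Tr}[H_f\rho_x]\ge f(x)\quad\text{for all }x.$$

Only $H_f$ may depend on $f$. The compression ratio is $N/q$.

- The relaxation is *faithful* if equality holds for all $f$ and $x$.
- It has *ratio* $\gamma$ on a class of instances if $\sum_yf(y)\mathrm{Tr}[M_y\rho]\ge\gamma\cdot\mathrm{OPT}$ for every $f$ in the class and every state $\rho$ with $\mathrm{Tr}[H_f\rho]\ge\mathrm{OPT}$.
- It is an *$\eta$-relaxation*, where $0<\eta\le1$, if it has ratio $\frac12(1+\eta^k)$ on Max-$k$-XOR for every $1\le k\le N$.

The state $\rho$ may be arbitrarily entangled.

The two constructions of [18] show the two difficulties. Simultaneous rounding of the $(3,2)$-QRAC makes no error with probability $\frac12$ and otherwise flips one random bit. Its factors $\hat\mu(S)$ are $\frac23,\frac13,0$ for $|S|=1,2,3$, so the parity of a whole block is lost.

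The parity encoding loses no parity, but its rounding shrinks edges inside a block by $\frac29$ and edges between blocks by $\frac4{81}$. A gain on one kind of edge and a loss on the other can therefore cancel in the energy without cancelling after rounding.

Both difficulties disappear if $\hat\mu(S)=\eta^{|S|}$, that is, if the bit errors are independent.

## 3 Optimal Instance-Independent Quantum Relaxations

### 3.1 $(m,m-1)$ Coding with Independent Errors

**Theorem 5.** For every $m\ge2$, there is an $(m,m-1,\mu)$-code in which the bits are flipped independently with probability $1-2^{-1/m}$. Equivalently,

$$\hat\mu(S)=\eta_m^{|S|},\qquad \eta_m:=2^{(m-1)/m}-1.$$

Like Suzuki's code [14, 16], the construction uses an eigenspace of a sum of Jordan–Wigner operators. The unweighted sum is Huang's signed hypercube matrix [11], which only connects strings at distance one. The new step is to tilt the Jordan–Wigner strings and to weight the terms geometrically, so that every error pattern gets the right amplitude.

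*Proof.* Let $a=2^{1/m}-1$, and define

$$G=\frac{Z+\sqrt a\,X}{\sqrt{1+a}},\qquad \Gamma_j=I^{\otimes(j-1)}\otimes Y\otimes G^{\otimes(m-j)}\quad(1\le j\le m).$$

We have $G^2=I$ and $GY=-YG$. Hence each $\Gamma_j$ is a traceless Hermitian involution. For $j<l$, the tensor factors of $\Gamma_j$ and $\Gamma_l$ anticommute at position $l$ and commute elsewhere, so $\Gamma_j\Gamma_l=-\Gamma_l\Gamma_j$. Put

$$U=\sum_{j=1}^m\sqrt{a(1+a)^{m-j}}\;\Gamma_j=\sum_{j=1}^mI^{\otimes(j-1)}\otimes\sqrt a\,Y\otimes(Z+\sqrt a\,X)^{\otimes(m-j)}.\tag{2}$$

By anticommutation,

$$U^2=\sum_{j=1}^ma(1+a)^{m-j}\,I=\big((1+a)^m-1\big)I=I.$$

Since $U$ is traceless, $A=(I+U)/\sqrt2$ has rank $2^{m-1}$.

The $(y,x)$ entry of the $j$-th term in (2) is nonzero exactly when $j$ is the first position where $x$ and $y$ differ. In that case its modulus is $a^{|x\oplus y|/2}$. Each off-diagonal entry of $I+U$ thus comes from exactly one term, and each diagonal entry is $1$. It follows that

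$$|A(y,x)|^2=\frac{a^{|x\oplus y|}}2=\frac{a^{|x\oplus y|}}{(1+a)^m}.$$

This is the law of independent flips with probability $a/(1+a)=1-2^{-1/m}$. Lemma 3 gives the code. $\square$

The decoder has a short circuit. The operator $\Gamma_j\Gamma_{j+1}$ acts only on qubits $j$ and $j+1$. Conjugation by $\exp(\phi\,\Gamma_j\Gamma_{j+1})$ rotates the plane spanned by $\Gamma_j$ and $\Gamma_{j+1}$ and fixes the other $\Gamma_l$. So there is a product $C$ of $m-1$ such gates with $C\Gamma_mC^\dagger=U$. The map

$$V|\varphi\rangle=C\big(|\varphi\rangle\otimes|{+i}\rangle\big)$$

is then an isometry from $m-1$ qubits onto the range of $A$, where $|{+i}\rangle$ is the $+1$ eigenvector of $Y$. In terms of $V$, the code is $M_y=V^\dagger|y\rangle\langle y|V$ and $\rho_x=2M_x$.

Theorem 5 also has a consequence outside optimization. The PSD-rank of a nonnegative matrix is the least $d$ for which its entries can be written as $\mathrm{Tr}[E_yF_x]$ with complex positive semidefinite $d\times d$ matrices. Let $D_a=\begin{pmatrix}1&a\\a&1\end{pmatrix}$. Lee, Wei and de Wolf [12, Example 15] showed that $D_a^{\otimes2}$ has PSD-rank below $4$ when $\sqrt2-1\le a<1$.

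**Corollary 6.** Let $t\ge1$ and $m\ge2$. If $a=2^{1/m}-1$, then $D_a^{\otimes mt}$ has PSD-rank exactly $2^{(m-1)t}$. If $\sqrt2-1\le a<1$, then $D_a^{\otimes2t}$ has PSD-rank exactly $2^t$.

*Proof.* Tensor powers of Theorem 5 give the first upper bound. For the second, take $m=2$ and add independent flips after decoding.

The PSD-rank of a column-stochastic matrix is at least the sum of its row maxima [12, Theorem 24]. This gives the first lower bound. The second holds because $D_a^{\otimes2t}$ has rank $4^t$, while a matrix of PSD-rank $d$ has rank at most $d^2$. $\square$

In communication terms, $m-1$ qubits exactly simulate $m$ uses of this binary symmetric channel with no shared randomness. Fixed-length classical messages need all $m$ bits for that task, and they approach the rate $(m-1)/m$ when shared randomness is available [5].

### 3.2 Quantum Relaxation Using the Code

Split the variables into consecutive blocks of $m$, adding fewer than $m$ dummy variables if necessary. Encode and measure each block with an $(m,n,\mu)$-code. From now on, $\rho_x$, $M_y$ and $B_S$ refer to this tensor product. Equation (1) holds for it with the factor

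$$c_S=\prod_{\text{blocks }J}\hat\mu(S\cap J).$$

For the code of Theorem 5, $c_S=\eta_m^{|S|}$ however $S$ meets the blocks. For a Max-$k$-XOR instance we put $c=\eta_m^k$ and use the Hamiltonian

$$H_f=\frac12\sum_jw_j\Big(I+\frac{b_j}{c}B_{S_j}\Big).\tag{3}$$

Each term acts on at most $k$ blocks. No graph coloring is needed.

> **Algorithm 1: Rounding with independent errors**
>
> **Input:** one copy of a relaxed state $\rho$.
>
> 1. For each block, append a qubit in the state $|{+i}\rangle$, apply $C$, and measure the $m$ qubits in the computational basis.
> 2. Return the concatenation $y$ of the outcomes.

The extra qubit can be reused from block to block.

For $m=2$, a code with these parameters has a simple form. With $\eta=\sqrt2-1$, take

$$\rho_x=\frac12\Big(I+\sqrt\eta\,(-1)^{x_1}X+\sqrt\eta\,(-1)^{x_2}Y+\eta\,(-1)^{x_1\oplus x_2}Z\Big),\qquad M_y=\frac12\rho_y.$$

The states are pure because $2\eta+\eta^2=1$. They form a flattened version of the regular tetrahedron of [18]. The Hamiltonian there has the term $3P_iP_j$ for an edge between qubits, where $P_i,P_j\in\{X,Y\}$, and the term $\sqrt3Z$ for an edge inside a qubit. In (3), both coefficients become $1+\sqrt2$.

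### 3.3 Proof of the Approximation Ratio

**Lemma 7.** Fix $k$ and $0<c\le1$.

(a) If $c_S=c$ whenever $|S|=k$, then (3) gives a faithful relaxation of Max-$k$-XOR with ratio $(1+c)/2$.

(b) If $c_S\ge c$ whenever $|S|=k$, then $H_f=\frac2{1+c}\sum_yf(y)M_y$ gives a relaxation of Max-$k$-XOR with the same ratio.

The operator in (b) is a rescaling of Suzuki's decoder-consistent Hamiltonian [15].

*Proof.* (a) Faithfulness follows from (1). For any state $\rho$, the outcome $y$ satisfies $\mathbb E[\chi_S(y)]=\mathrm{Tr}[B_S\rho]$. Therefore

$$\mathbb E[f(y)]-\frac W2=c\Big(\mathrm{Tr}[H_f\rho]-\frac W2\Big).\tag{4}$$

If the energy is at least $\mathrm{OPT}$, then

$$\mathbb E[f(y)]\ge(1-c)\frac W2+c\cdot\mathrm{OPT}\ge\frac{1+c}2\,\mathrm{OPT}.$$

(b) When $\rho_x$ is measured, a constraint on $S$ that $x$ satisfies is satisfied by $y$ with probability $(1+c_S)/2\ge(1+c)/2$. The other constraints contribute nonnegative amounts. Hence $\mathrm{Tr}[H_f\rho_x]\ge f(x)$. For every state $\rho$, the definition of $H_f$ gives $\mathbb E[f(y)]=\frac{1+c}2\mathrm{Tr}[H_f\rho]$. $\square$

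Theorem 5 and Lemma 7(a) together give the following.

**Theorem 8.** Let $r=m/(m-1)$ with $m\ge2$. The Hamiltonian (3) and Algorithm 1 form a faithful $\eta$-relaxation with compression ratio $r$ and $\eta=2^{1/r}-1$.

**Remark 9.** The parity-encoding Hamiltonian of [18] also has a constant ratio if only its rounding is changed. Put $t=2-\sqrt3$ and $s^2=\sqrt3\,t$, so that $2s^2+t^2=1$. Measure each qubit with

$$M_y=\tfrac14\big(I+s(-1)^{y_1}X+s(-1)^{y_2}Y+t(-1)^{y_1\oplus y_2}Z\big).$$

The terms $3P_iP_j$ and $\sqrt3Z$ then shrink by the same factor $c=s^2/3=t/\sqrt3$. So (4) holds, and the ratio is $1/\sqrt3\approx0.577$ on every graph.

### 3.4 Proof of Optimality

**Theorem 10.** Every $\eta$-relaxation of $N$ variables on $q$ qubits satisfies

$$\eta\le2^{q/N}-1\qquad\text{and}\qquad q\ge N/4.$$

If it is faithful, then $q\ge N/2$. If it is faithful and the states $\rho_x$ commute, then $q\ge N$.

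*Proof.* Fix $x$ and $S\ne\emptyset$. Consider the instance whose only constraint is $\chi_S(y)=\chi_S(x)$. The state $\rho_x$ has energy at least $\mathrm{OPT}$, so its outcome $y$ satisfies

$$\mathbb E[\chi_S(x\oplus y)]\ge\eta^{|S|}.\tag{5}$$

This also holds for $S=\emptyset$. The distribution of $y$ does not depend on $S$, so we may sum (5) over all $S$. Since $\sum_S\chi_S(e)=2^N\mathbf 1[e=0]$, we get

$$2^N\,\mathrm{Tr}[M_x\rho_x]\ge(1+\eta)^N.$$

Averaging over $x$ and applying Lemma 2 gives $(1+\eta)^N\le2^q$.

By (5), the matrix $(\mathrm{Tr}[B_S\rho_x])_{S,x}$ has the sign pattern of the Hadamard matrix $(\chi_S(x))_{S,x}$. Forster [7] proved that every real matrix with this sign pattern has rank at least $2^{N/2}$. Our matrix has rank at most $4^q$, so $q\ge N/4$.

In a faithful relaxation, each $\chi_S(x)$ is a linear function of $\rho_x$. The Hadamard matrix is invertible, so the $2^N$ states are linearly independent. They span a space of dimension at most $4^q$, and at most $2^q$ if they commute. $\square$

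Hence Theorem 8 is optimal for every $m$, even against encodings and measurements that act jointly on all the qubits. For $m=2$, it also has the largest compression ratio that a faithful $\eta$-relaxation can have.

### 3.5 Quantum Relaxation for Every Compression Ratio up to Two

**Theorem 11.** Let $1<r<2$ and $0<\eta_0<2^{1/r}-1$. There is an $(m,n,\mu)$-code with $m/n\ge r$ and $\hat\mu(S)\ge\eta_0^{|S|}$ for all $S$. By Lemma 7(b), it gives an $\eta_0$-relaxation with compression ratio at least $r$.

The proof samples Fourier coefficients, in the manner of Bruck and Smolensky [4]. It then uses the connection between sparse Fourier squares and semidefinite factorizations (see [6]). The sampling has to preserve exponentially small factors $\hat\mu(S)$ up to a small *relative* error. The smallest factors are supplied by a separate component.

*Proof.* Choose $\eta$ and $K$ with

$$\max\{1+\eta_0,\sqrt2\}<1+\eta<K<2^{1/r}.$$

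Let $m$ be even and large. All asymptotic notation refers to $m\to\infty$ and is uniform in $S$.

*Step 1: codes from sparse vectors.* Let $u=(u_T)_{T\subseteq[m]}$ be a nonzero vector with nonnegative entries, and put

$$A_u(y,x)=\frac{2^{-m/2}}{\|u\|_2}\sum_Tu_T\,\chi_T(y)\chi_T(x).$$

Then $\operatorname{rank}A_u\le|\operatorname{supp}u|$. By orthogonality of the characters, $A_u(y,x)^2=\mu_u(x\oplus y)$ for a probability distribution $\mu_u$ with

$$\hat\mu_u(S)=\|u\|_2^{-2}\sum_Tu_Tu_{T\triangle S}\ \ge0.\tag{6}$$

*Step 2: a random sparse vector.* Take $\alpha>\beta>0$ with $\alpha^2+\beta^2=1$ and $2\alpha\beta=\eta$. The vector $g_T=\alpha^{m-|T|}\beta^{|T|}$ satisfies

$$\|g\|_2=1,\qquad\sum_Tg_T=(1+\eta)^{m/2},\qquad\sum_Tg_Tg_{T\triangle S}=\eta^{|S|}.$$

Put $\Delta=(K/(1+\eta))^m$, which grows exponentially, and $\theta=(1+\eta)^{-m/2}/\Delta$. If $g_T\ge\theta$, let $u_T=g_T$. Otherwise let $u_T=\theta$ with probability $g_T/\theta$ and $u_T=0$ with the remaining probability. These choices are independent, and $\mathbb E[u_T]=g_T$.

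The expected size of the support is at most $\sum_Tg_T/\theta=K^m$. So with probability at least $\frac12$,

$$|\operatorname{supp}u|\le2K^m,\qquad\text{and hence}\qquad\|u\|_2^2\le1+2K^m\theta^2=1+2/\Delta.\tag{7}$$

*Step 3: small sets.* Call a nonempty set $S$ *small* if $\eta^{|S|}\ge(1+\eta)^{-m}$, and *large* otherwise. Fix a small $S$. Call $T$ *balanced* if

$$\big|\,|T\cap S|-|S|/2\,\big|\le m^{2/3}.$$

This property is unchanged when $T$ is replaced by $T\triangle S$. Let

$$F=\sum_{T\text{ balanced}}u_Tu_{T\triangle S}.$$

Under the distribution on $T$ proportional to $g_Tg_{T\triangle S}$, the set $T\cap S$ is a uniform subset of $S$. Hoeffding's inequality therefore gives

$$\big(1-2e^{-2m^{1/3}}\big)\,\eta^{|S|}\le\mathbb E[F]\le\eta^{|S|}.$$

The unordered pairs $\{T,T\triangle S\}$ are disjoint, so $F$ is a sum of independent variables $2u_Tu_{T\triangle S}$. Such a variable is constant unless $g_T$ or $g_{T\triangle S}$ is below $\theta$. For balanced $T$, these two numbers differ by a factor of at most

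$$\Lambda=(\alpha/\beta)^{2m^{2/3}}=2^{o(m)}.$$

So every nonconstant variable lies in $[0,2\Lambda\theta^2]$.

By the Chernoff bound, a sum of independent variables in $[0,b]$ with mean at most $M$ falls below its mean by $d$ or more with probability at most $e^{-d^2/(2bM)}$. Applying this to the nonconstant variables gives

$$\Pr\Big[F\le\mathbb E[F]-\frac{\eta^{|S|}}m\Big]\le\exp\Big(-\frac{\eta^{|S|}}{4m^2\Lambda\theta^2}\Big)\le\exp\Big(-\frac{\Delta^2}{4m^2\Lambda}\Big)=o(2^{-m}).$$

Take a union bound over the small sets. By (6), there is a vector $u$ that satisfies (7) and

$$\hat\mu_u(S)\ge(1-o(1))\,\eta^{|S|}\quad\text{for every small }S.\tag{8}$$

*Step 4: large sets.* Let $v_T=1$ if $T$ lies within the first half or within the second half of $[m]$, and let $v_T=0$ otherwise. Then $|\operatorname{supp}v|\le2^{m/2+1}$. Every $S$ is the symmetric difference of two sets in this support, so $\hat\mu_v(S)\ge2^{-m/2-1}$.

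A large set has $\eta^{|S|}<(1+\eta)^{-m}<2^{-m/2}$. Hence

$$\hat\mu_v(S)\ge\tfrac12\eta^{|S|}\quad\text{and}\quad|S|=\Omega(m)\qquad\text{for every large }S.\tag{9}$$

*Step 5: mixing.* Let $\mu=(1-\frac1m)\mu_u+\frac1m\mu_v$. Both components have nonnegative factors by (6). For sufficiently large $m$, (8) and (9) give

$$\hat\mu(S)\ge(1-o(1))\,\eta^{|S|}\ge\eta_0^{|S|}\ \ (S\text{ small}),\qquad \hat\mu(S)\ge\frac{\eta^{|S|}}{2m}\ge\eta_0^{|S|}\ \ (S\text{ large}).$$

Apply Lemma 3 to $\sqrt{1-1/m}\,A_u$ and $\sqrt{1/m}\,A_v$. Their ranks sum to at most $2K^m+2^{m/2+1}\le4K^m$. So $n=\lceil\log_2(4K^m)\rceil$ qubits suffice, and $n\le m/r$ for large $m$. $\square$

Theorems 8, 10 and 11 together show that, for every $1<r\le2$, the supremum of $\eta$ at compression ratio at least $r$ is $2^{1/r}-1$.

### 3.6 Optimal Blocks for Quadratic Objectives

For quadratic objectives, only single bits and pairs have to be preserved. Correlated errors then help, because flipping a whole block preserves every pair inside it.

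**Theorem 12.** Let $n\ge1$ and $m=n+1$. Let $\tau=(\sqrt{n^2+1}-1)/n$, the positive root of $\tau^2+2\tau/n=1$. There is a faithful relaxation of Max-2-XOR, with $m$ bits in each block of $n$ qubits, whose ratio is

$$\frac{1+\tau^2}2=1-\frac{\sqrt{n^2+1}-1}{n^2}.$$

This ratio is optimal among all instance-independent relaxations that have at least two such blocks and use the same states and the same POVM on each block.

*Proof.* *Construction.* Put $u=\tau/(2n)$ and $v=\frac12-mu$. Since $(n/m)^2+2/m>1$, we have $\tau<n/m$, and so $v>0$. Let $\mu$ give probability $\frac12$ to no error, $u$ to each single flip, and $v$ to flipping all $m$ bits. Then

$$\hat\mu(\{i\})=1-2u-2v=\tau,\qquad\hat\mu(\{i,j\})=1-4u=\tau^2.$$

Hence $c_S=\tau^2$ for every pair $S$, whether it lies in one block or in two.

To realize $\mu$, we use a weighted unitary signing of the kind studied by Alon and Zheng [1]. On $m$ qubits, let

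$$L_0=Y\otimes X\otimes Y\otimes X\otimes\cdots,\qquad L_i=Z^{\otimes(i-1)}\otimes X\otimes I^{\otimes(m-i)}\quad(1\le i\le m).$$

The operators $L_1,\dots,L_m$ anticommute pairwise. The factors of $L_0$ and $L_i$ anticommute at $i$ positions if $i$ is odd and at $i-1$ positions if $i$ is even. So $L_0$ also anticommutes with each $L_i$.

Thus $U=\sqrt{2v}\,L_0+\sqrt{2u}\sum_{i=1}^mL_i$ is a traceless Hermitian involution. The matrix $(I+U)/\sqrt2$ has rank $2^n$, and its $(y,x)$ entry has squared modulus $\mu(x\oplus y)$. Lemmas 3 and 7(a) give the relaxation.

*Optimality.* Suppose that the ratio is $(1+c)/2$ with $c>0$. Measure a block that encodes $x$, and put $t_i=(-1)^{x_i\oplus y_i}$. As in (5), instances with one constraint give

$$\mathbb E_x[t_it_j]\ge c\ \ (i\ne j),\qquad\mathbb E_x[t_i]\,\mathbb E_{x'}[t_j]\ge c\ \ (\text{all }x,x',i,j).$$

The second inequality comes from constraints between two blocks. It shows that all the $\mathbb E_x[t_i]$ have the same sign and have modulus at least $\sqrt c$. Complementing every output bit changes no Max-2-XOR value, so we may assume that they are positive.

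Let $\sigma=\sum_it_i$. If $y=x$, then $\sigma=m$. Otherwise $-m\le\sigma\le m-2$. In both cases,

$$(\sigma+m)(\sigma-m+2)\le4m\cdot\mathbf 1[y=x].$$

The left side equals $\sigma^2+2\sigma-m^2+2m$. Take expectations with $x$ uniform. Lemma 2 gives $\Pr[y=x]\le\frac12$, and therefore

$$m+m(m-1)c+2m\sqrt c-m^2+2m\le2m.$$

This simplifies to $c+2\sqrt c/n\le1$, so $c\le\tau^2$. $\square$

**Table 1:** Approximation ratios given a state of energy at least $\mathrm{OPT}$.

| Algorithm | Compression ratio | Edges inside a block | MaxCut | Max-$k$-XOR, all instances |
|---|---|---|---|---|
| $(2,1)$-QRAO [8] | $2$ | forbidden | $0.625$ | – |
| $(3,2)$-QRAO [18] | $1.5$ | forbidden | $0.722$ | – |
| Parity encoding [18] | $2$ | allowed | instance-dependent | – |
| Theorem 8, $m=2$ | $2$ | allowed | $0.586$ | $\frac12(1+0.414^k)$ |
| Theorem 8, $m=3$ | $1.5$ | allowed | $0.673$ | $\frac12(1+0.587^k)$ |
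| Theorem 12, $n=2$ | $1.5$ | allowed | $0.691$ | – |

## 4 Conclusions

### 4.1 Summary of Results

We determined the optimal trade-off for quantum relaxations whose encoding and rounding must serve all Max-$k$-XOR instances. It is $\eta=2^{1/r}-1$ throughout $1<r\le2$. At $r=m/(m-1)$, it is attained by a faithful relaxation whose rounding uses $m-1$ two-qubit gates per block. We also found the optimal Max-2-XOR ratio for every block that saves one qubit. In particular, the density-independent compression proposed in [18] is compatible with a constant MaxCut ratio above $\frac12$.

### 4.2 Future Directions

#### 4.2.1 Faithful Relaxations at Other Compression Ratios

The relaxations of Theorem 11 need not be faithful. Faithful ones could approach the same bound if $D_a^{\otimes N}$ had PSD-rank $(2/(1+a))^{N+o(N)}$ for every $0<a\le\sqrt2-1$. Corollary 6 proves this only for $a=2^{1/m}-1$.

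#### 4.2.2 Compression Ratios Above Two

Theorem 10 excludes faithful $\eta$-relaxations for $r>2$ and all $\eta$-relaxations for $r>4$. We do not know the best $\eta$ for non-faithful relaxations with $2<r\le4$.

#### 4.2.3 Restricted Classes of Instances

Our upper bounds use constraints of both signs, and Theorem 10 uses all arities. They do not apply to encodings that are adapted to the instance. For MaxCut alone, a rounding biased towards cutting the pairs inside a block may exceed the ratio of Theorem 12. The optimal ratio in that case remains open.
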